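\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\NC}{\mathsf{NC}^1}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\NOR}{\operatorname{NOR}}

\title[Depth bounds for composite functions]{Depth bounds for neural network approximation of composite functions without the curse of dimensionality}
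\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Riekert showed that compositions of polynomially many maxima, products on small cubes, and parallelized $1$-Lipschitz functions of boundedly many variables can be approximated by ReLU networks of size polynomial in the dimension $d$ and the inverse accuracy $1/\varepsilon$. His networks are at least as deep as the composition is long. We prove that polynomial size can be kept at depth $O(\log d/\log\log d)$, independently of $\varepsilon$. One explicit function in the class, the NOR tree, shows how much further one can go. If only max-pooling nodes may have more than polylogarithmically many inputs, then the order $\log d/\log\log d$ is attained and optimal. For fully connected networks of polynomial size, every depth bound for the NOR tree on about $d/\varepsilon$ variables carries over to the whole class, up to a factor $O(\log\log(d/\varepsilon))$. Thus bounded depth is impossible if the nonuniform circuit classes $\TC$ and $\NC$ differ, and depth $O(\log\log(d/\varepsilon))$ suffices if they coincide. For compositions of logarithmically many parallelized Lipschitz functions in the class, bounded depth is possible if and only if $\TC=\NC$.
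\end{abstract}

\maketitle

\section{Introduction}

Compositional structure is a standard explanation for the success of deep neural networks (DNNs) in high dimensions. If a function is built from simple parts, one approximates each part and stacks the resulting networks. Riekert \cite[Theorem 1.1]{Riekert} showed that this avoids the curse of dimensionality even when the number of parts grows polynomially in the dimension $d$, provided that they are maxima, products on small cubes, or parallelized $1$-Lipschitz functions of boundedly many variables. The stacked network inherits the length of the composition, so its depth can be a power of $d$.

In this article we ask how much of this depth is needed. We reduce it to $O(\log d/\log\log d)$, and we show that a single example nearly determines whether it can be reduced further.

\subsection{Literature overview}
The class in \cite{Riekert} builds on those of Cheridito et al.~\cite{CJR} and Beneventano et al.~\cite{BCGJK}, and is related to the binary tree models of Poggio et al.~\cite{Poggio}. In these works the architecture follows the composition. Unconditional proofs that unbounded depth is necessary, such as \cite{GGJ,Telgarsky}, concern highly oscillatory functions. Vardi et al.~\cite{Vardi} showed that such a result for efficiently computable functions with polynomial Lipschitz constants would solve open problems in circuit complexity.

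The best general method for reducing the depth that we know of is tree contraction (Brent \cite{Brent}, Miller \& Reif \cite{MR}). Applied to tabulated functions it gives depth $O(\log d)$; compare the simulation of automata by Liu et al.~\cite{Liu}. For \emph{Boolean} formulas, Chandra et al.~\cite{CSV} save a further factor $\log\log d$ by enumerating the values of many gates at once. That argument does not apply directly here, since a single intermediate value already has about $\log(d/\varepsilon)$ bits.

After discretization our problem becomes the tree evaluation problem of Cook et al.~\cite{CMWBS} with Lipschitz tables. For general tables, tree contraction gives Boolean formulas of depth $O(\log^2)$ in the input length. The algorithm of Cook \& Mertz \cite{CM} saves space, but is not known to save depth. Squared logarithms also appear in the parallel evaluation of nonlinear recurrences in Gonzalez et al.~\cite{Gonzalez} and Merrill et al.~\cite{Merrill}. For Lipschitz tables we obtain formula depth $O(\log\cdot\log\log)$ in Proposition~\ref{prop:formula}.

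We borrow several ideas. Refining all levels of a computation simultaneously, leading digits first, is the principle of on-line arithmetic \cite{TE}. Our formulas come from the communication game of Karchmer \& Wigderson \cite{KW}. We simulate circuits on digitized inputs as in \cite{Vardi}, and use shifted grids to obtain uniform error bounds as in \cite{LSYZ,Yarotsky}. Theorem~\ref{thm:lower} adapts the random restriction argument of H{\aa}stad \cite{Hastad} and Beame \& H{\aa}stad \cite{BH}. The main new results are Theorems~\ref{thm:upper} and~\ref{thm:transfer}.

\subsection{Notation}
Logarithms have base $2$. Throughout, $c\ge3$ is a fixed integer, and constants in $O(\cdot)$ may depend on $c$. We write $I_N=\{0,1,\dots,N\}$ and $\clip(u)=\min\{\max\{u,0\},1\}$. Lipschitz constants refer to the $\ell_1$-norm.

A DNN $\Phi$ with layer dimensions $\ell_0,\dots,\ell_\Delta$ is a composition of $\Delta$ affine maps with the componentwise ReLU in between. Its depth is $\cL(\Phi)=\Delta$. As in \cite{Riekert}, its number of parameters $\cP(\Phi)=\sum_{i=1}^\Delta\ell_i(\ell_{i-1}+1)$ includes the vanishing ones.

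A \emph{pooling network of fan-in $r\ge1$} is a directed acyclic graph with real inputs and two kinds of further nodes. A pooling node takes the maximum of any number of predecessors. An ordinary node applies an arbitrary real function to at most $r$ predecessors. The size is the number of non-input nodes, and the depth is the largest number of them on a path.

For a hypercube $Q=[a,b]^p$, consider maps on $Q$ which split the coordinates into consecutive blocks and apply a real function to each block. Such a map belongs to $\mathscr P_{c,1}(Q,L)$ if all blocks have at most $c$ coordinates and all the functions are $L$-Lipschitz. It belongs to $\mathbf M(Q)$ if all the functions are maxima, and to $\mathbf P(Q)$ if all are products.

For $d\in\N$ let $\cF_{c,d}$ be the set of compositions $F=g_k\circ\dots\circ g_1$ with $k\le cd^c$ for which there are hypercubes $Q_i$ and numbers $L_i\ge1$ such that:
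\begin{itemize}
\item $Q_i$ has dimension at most $cd^c$ and coordinates in $[-cd^c,cd^c]$;
\item $g_i\in\mathscr P_{c,1}(Q_i,L_i)\cup\mathbf M(Q_i)\cup\mathbf P(Q_i)$, where the last option requires $Q_i$ to have coordinates in $[-1,1]$;
\item $g_i(Q_i)\subseteq Q_{i+1}$ for $i<k$, and $L_1\cdots L_k\le cd^c$.
\end{itemize}
The class in \cite[Theorem 1.1]{Riekert} is the case of $L_i=1$ and products on $[-\frac18,\frac18]$. The set $\cS_{c,d}\subseteq\cF_{c,d}$ of \emph{short} compositions is obtained by requiring $k\le c\log(2d)$ and $g_i\in\mathscr P_{c,1}(Q_i,L_i)$ for all $i$. A network \emph{$\varepsilon$-approximates} $F$ if its error in the $\ell_1$-norm is at most $\varepsilon$ everywhere on $Q_1$.

The \emph{NOR tree} $G_h\colon[0,1]^{2^h}\to[0,1]$ is given by
\[
G_0(x)=x,\qquad G_{h+1}(x,x')=1-\max\{G_h(x),G_h(x')\}.
\]
For $h\ge1$ it belongs to $\cS_{c,2^h}$ and to the class in \cite[Theorem 1.1]{Riekert}.

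A \emph{circuit} has AND, OR, and NOT gates of unbounded fan-in, and its size is its number of gates. A \emph{formula} is a binary tree of AND and OR gates with literals at the leaves. The class $\NC$ consists of the families of Boolean functions with formulas of logarithmic depth, and $\TC$ of those with threshold circuits of bounded depth and polynomial size. Both classes are nonuniform. One has $\TC\subseteq\NC$, and it is open whether equality holds.

\subsection{Main results}
Our first result shows that the depth can be exponentially smaller than the length of the composition.

\begin{theorem}\label{thm:upper}
For every $c\ge3$ there is $K\in\N$ such that for all $d\in\N$, $F\in\cF_{c,d}$, and $\varepsilon\in(0,1]$ some DNN $\Phi$ $\varepsilon$-approximates $F$ and satisfies
\[
\cL(\Phi)\le K\frac{\log(4d)}{\log\log(4d)},\qquad \cP(\Phi)\le Kd^K\varepsilon^{-c-3}.
\]
The same bounds hold for the depth and size of an $\varepsilon$-approximating pooling network of fan-in $1$ whose ordinary nodes are affine functions and ReLUs.
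\end{theorem}

Since $c+3\le2c$, the parameter bound $Kd^K\varepsilon^{-2c}$ of \cite{Riekert} is retained, with a different $K$. The classes with $c\in\{1,2\}$ are contained in the one with $c=3$.

\begin{example}
Let $f_2,\dots,f_d\colon[0,1]^2\to[0,1]$ be arbitrary $(1+1/d)$-Lipschitz functions. Then
\[
x\mapsto f_d(\cdots f_3(f_2(x_1,x_2),x_3)\cdots,x_d)
\]
belongs to $\cF_{3,d}$. The recursion has $d-1$ steps and need not be smooth or contracting, yet $O(\log d/\log\log d)$ layers suffice at every accuracy. The same holds for the power tower in \cite[Example 1.1]{Riekert}.
\end{example}

For pooling networks the depth in Theorem~\ref{thm:upper} has the optimal order, even if the ordinary nodes are allowed much more than they use there.

\begin{theorem}\label{thm:lower}
If a pooling network of fan-in $r$, size $s\ge1$, and depth $\Delta$ has error less than $\frac12$ for $G_h$ at every point of $\{0,1\}^{2^h}$, then
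\[
\Delta+1>\frac{\lfloor h/4\rfloor}{\log\bigl(14r\lceil\log(2s)\rceil\bigr)}.
\]
In particular, if $d=2^h$, $s\le d^{O(1)}$, and $r\le(\log d)^{O(1)}$, then $\Delta=\Omega(\log d/\log\log d)$.
\end{theorem}

Fully connected DNNs can also form long sums, and Theorem~\ref{thm:lower} does not apply to them. Our third result says that the NOR tree, on Boolean inputs and at constant accuracy, is nevertheless almost the hardest case for them.

\begin{theorem}\label{thm:transfer}
Let $c\ge3$, $b\in\N$, and $\tau\colon\N\to\N$. Assume that for every $h\in\N$ some DNN with depth at most $\tau(h)$ and at most $2^{bh}$ parameters has error at most $\frac13$ for $G_h$ on $\{0,1\}^{2^h}$. Then there is $K\in\N$ such that the following holds for all $d\in\N$ and $\varepsilon\in(0,1]$, with $t=\lceil\log(4d/\varepsilon)\rceil$. Every $F\in\cF_{c,d}$ is $\varepsilon$-approximated by a DNN $\Phi$ with
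\[
\cL(\Phi)\le K\,\tau(t)\log t,\qquad \cP(\Phi)\le K(d/\varepsilon)^K .
\]
If $F\in\cS_{c,d}$, the factor $\log t$ can be omitted.
\end{theorem}

\begin{cor}\label{cor:dichotomy}
Let $c\ge3$, and consider $\varepsilon$-approximation by DNNs with arbitrary real weights and a number of parameters polynomial in $d/\varepsilon$.
\begin{enumerate}
\item[(i)] If $\TC\ne\NC$, then no bounded depth suffices for the classes $\cS_{c,d}$, $d\in\N$, nor even for the NOR trees with $\varepsilon=\frac13$.
\item[(ii)] If $\TC=\NC$, then a bounded depth suffices for the classes $\cS_{c,d}$, and depth $O(\log\log(4d/\varepsilon))$ suffices for $\cF_{c,d}$.
\end{enumerate}
\end{cor}

\begin{example}
Fix $L\ge1$ and place $L$-Lipschitz functions $[0,1]^2\to[0,1]$ at the inner vertices of a complete binary tree with $d$ leaves. This is a Lipschitz version of the model in \cite{Poggio}, and it lies in $\cS_{c,d}$ for $c\ge\max\{3,\log L\}$. Hence this model needs unbounded depth to avoid the curse of dimensionality if and only if $\TC\ne\NC$.
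\end{example}

We do not prove an unconditional depth lower bound for fully connected DNNs. We also do not know whether the factor $\log t$ is needed for long compositions.

Section~\ref{sec:trees} treats the exact evaluation of trees of integer-valued Lipschitz functions. Section~\ref{sec:networks} turns the resulting circuits into networks and deduces the results above.

\section{Evaluation of Lipschitz trees}\label{sec:trees}

The two main results of this section are Proposition~\ref{prop:zoom}, which reduces a large tree to small trees over small alphabets, and Proposition~\ref{prop:formula}, which provides shallow formulas.

\subsection{Trees and pieces}
All trees are rooted, and each vertex has at most $c$ children. A vertex counts as its own descendant.

\begin{definition}
A \emph{Lipschitz tree over $I_N$} assigns to every vertex $v$ with $r$ children a $1$-Lipschitz \emph{table} $f_v\colon I_N^r\to I_N$. At a leaf this is a single number. The value of $v$ is $f_v$ applied to the values of its children.
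\end{definition}

For a fixed underlying tree we consider two ways of asking for the value of the root. In the \emph{table problem} all tables are inputs, and they are promised to be $1$-Lipschitz. In the \emph{leaf problem} only the numbers at the leaves are inputs, and the other tables are fixed. Numbers are encoded in binary.

A \emph{piece} is a nonempty connected set $P$ of vertices. Its \emph{top} is its vertex closest to the root, and its \emph{holes} are the vertices outside $P$ whose parent is in $P$. The set $\partial P$ consists of the top and the holes. We call $P$ \emph{simple} if it is a singleton or has at most one hole; then $|\partial P|\le c+1$. For $v\in P$ let $P_v$ be the piece of all descendants of $v$ in $P$. The next lemma is the usual decomposition behind tree contraction.

\begin{lemma}\label{lem:cut}
Let $P$ be a simple piece.
\begin{enumerate}
\item[(i)] For every $Z\subseteq P$ there is a partition of $P$ into at most $3c(|Z|+1)$ simple pieces in which all vertices of $Z$ are singletons.
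\item[(ii)] For every integer $m\ge2$ there is $Z\subseteq P$ with $1\le|Z|<m$ such that all components of $P\setminus Z$ have at most $|P|/m$ vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) we may assume $|P|>1$. Add to $Z$ the parent of the hole of $P$, if there is one, and close the set under lowest common ancestors. The resulting set $Z'$ has at most $2|Z|+1$ elements. Partition $P$ into the singletons of $Z'$ and the at most $1+c|Z'|$ components of $P\setminus Z'$. This gives at most $3c(|Z|+1)$ pieces. All holes of a component lie in $Z'$. If it had two, their lowest common ancestor would lie both in the component and in $Z'$, which is impossible.

For (ii), repeatedly choose a deepest vertex with more than $|P|/m$ remaining descendants, put it into $Z$, and delete its descendants. This can be done at least once and fewer than $m$ times.
\end{proof}

\subsection{Reduction to small trees}
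We use three standard circuits of bounded depth, for $N\ge2$.
\begin{enumerate}
\item[(a)] Any Boolean function of $\ell$ bits takes $O(2^{\ell/2})$ gates. Indeed, form all minterms of either half of the bits. Combine each minterm of the first half with the OR of the minterms of the second half that complete it to an accepted input, and take the OR of the results. In particular, a function of $r\le c$ numbers in $I_N$ takes $O(N^{r/2})$ gates per output bit.
\item[(b)] Selecting, at a computed address, one of $N+1$ computed numbers in $I_N$ takes $O(N\log N)$ gates.
\item[(c)] Converting a number in $I_N$ between binary and unary takes $O(N)$ gates.
\end{enumerate}
A \emph{$(\mu,M)$-gate} is a gate which solves the table problem over $I_M$ for some tree with at most $\mu$ vertices.

\begin{prop}\label{prop:zoom}
Let $n,N,m\ge2$ and $\beta$ be integers, put $\mu=3cm$, and assume $\beta\ge2\mu$. Let
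\[
H=\lceil\log_\beta N\rceil+2\lceil\log_m n\rceil+1 .
\]
The leaf problem for any Lipschitz tree over $I_N$ with at most $n$ vertices has a circuit of depth $O(H)$ with $O(Hn^2\beta^{2c+2}N^{1+c/2}\log N)$ Boolean gates and $O(Hn^2N)$ additional $(\mu,4\beta^2)$-gates. On valid inputs the latter only receive $1$-Lipschitz tables.
\end{prop}

\begin{proof}
For a simple piece $P$ let $T_P$ be the function which maps values at the holes to the resulting value at the top. It is $1$-Lipschitz, and it depends on the inputs at the leaves in $P$. In stage $i\in\{0,\dots,H\}$ the circuit computes, for all simple $P$ at once, an $I_N$-valued $1$-Lipschitz table $U_P^i$ with
\begin{equation}\label{eq:invariant}
\max|U_P^i-T_P|\le e(P,i):=\beta^{\lceil\log_\beta N\rceil+2\lceil\log_m|P|\rceil-i}.
\end{equation}
For a singleton $\{v\}$ we always take $f_v$, which is either fixed or an input. There are at most $n(n+1)$ other simple pieces, and their tables have at most $N+1$ entries. For them we start with $U_P^0=0$. Since $e(P,H)<1$ and all values are integers, the last stage is exact. Its table for the whole tree is the required output.

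\emph{The local tree.} Fix $i\ge1$, a simple $P$ with $|P|>1$, and a value $a\in I_N$ for its hole. The argument $a$ is to be ignored for pieces without a hole. Put $e=e(P,i)$ and $\delta=\lfloor e/\beta\rfloor+1$. By Lemma~\ref{lem:cut}, $P$ has a partition $\Pi$ into at most $\mu$ simple pieces, each of which is a singleton or has at most $|P|/m$ vertices. By \eqref{eq:invariant},
\begin{equation}\label{eq:subtables}
\max|U_R^{i-1}-T_R|\le e/\beta\qquad(R\in\Pi).
\end{equation}
For the top $w$ of a member of $\Pi$, the piece $P_w$ has no hole other than that of $P$. Set $y_w=T_{P_w}(a)$ and $\zeta_w=U_{P_w}^{i-1}(a)$, so that
\begin{equation}\label{eq:centres}
|\zeta_w-y_w|\le\beta e .
\end{equation}
We look for a better approximation of $y_w$ of the form $\zeta_w+\delta b_w$ with an integer $|b_w|\le2\beta^2$. At the hole $u$ of $P$ we fix $\zeta_u=y_u=a$ and $b_u=0$. If $R\in\Pi$ has top $w$ and holes $w_1,\dots,w_r$, we let $b_w$ be
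\begin{equation}\label{eq:local}
\Bigl\lfloor\delta^{-1}\Bigl(U_R^{i-1}(\zeta_{w_1}+\delta b_{w_1},\dots,\zeta_{w_r}+\delta b_{w_r})-\zeta_w\Bigr)\Bigr\rfloor ,
\end{equation}
truncated to $[-2\beta^2,2\beta^2]$. Here the arguments of $U_R^{i-1}$ are truncated to $I_N$. On integer arguments, rounding down preserves the $1$-Lipschitz property, because $|\lfloor p\rfloor-\lfloor q\rfloor|\le\lceil|p-q|\rceil$. After a shift by $2\beta^2$, these rules therefore form a Lipschitz tree over $I_{4\beta^2}$ with vertex set $\Pi$.

\emph{The error.} Let $\nu_w$ be the number of members of $\Pi$ in $P_w$. We show by induction towards the top that
\begin{equation}\label{eq:localerror}
|\zeta_w+\delta b_w-y_w|\le2\nu_we/\beta\le e .
\end{equation}
The errors in the arguments in \eqref{eq:local} add up to at most $2(\nu_w-1)e/\beta$, and $T_R$ does not increase them. The table contributes at most $e/\beta$ by \eqref{eq:subtables}, and the rounding at most $\delta-1\le e/\beta$. So \eqref{eq:localerror} holds for the untruncated number \eqref{eq:local}. By \eqref{eq:centres}, the modulus of that number is at most $(\beta+1)e/\delta\le2\beta^2$. Hence truncation does not change it, and \eqref{eq:localerror} follows.

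Let $V(a)$ be $\zeta_w+\delta b_w$ at the top $w$ of $P$, truncated to $I_N$. Then $|V-T_P|\le e$. If $P$ has no hole, put $U_P^i=V$. Otherwise put
\begin{equation}\label{eq:envelope}
U_P^i(a)=\min_{a'\in I_N}\bigl(V(a')+|a-a'|\bigr).
\end{equation}
This table is $1$-Lipschitz and $I_N$-valued. It is within $e$ of $T_P$ because $T_P$ is $1$-Lipschitz. This proves \eqref{eq:invariant} for stage $i$.

\emph{The size.} For each pair $(P,a)$ the local tree has at most $\mu(4\beta^2+1)^c$ table entries. For a given entry, $\delta$ and the $b_{w_j}$ are constants. By (a) and (b), the entry and the numbers $\zeta$ it uses take $O(N^{c/2}\log(\beta N))$ gates. One $(\mu,4\beta^2)$-gate and one more application of (a) then give $V(a)$. In total, each pair takes $O(\beta^{2c+2}N^{c/2}\log N)$ Boolean gates. For \eqref{eq:envelope} we pass to unary: the bit $[U_P^i(a)\le j]$ is the OR over $a'$ of the bits $[V(a')\le j-|a-a'|]$. By (c) this takes $O(N^2)$ gates for each $P$. Every stage has bounded depth, and summing over the stages and the pairs $(P,a)$ gives the stated bounds.
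\end{proof}

Solving the small problems by enumeration gives the following.

\begin{cor}\label{cor:circuit}
For $n\ge16$ and $N\ge2$, the leaf problem for any Lipschitz tree over $I_N$ with at most $n$ vertices has a circuit of depth $O(\log n/\log\log n)$ and size $O(n^4N^{(c+3)/2})$.
\end{cor}

\begin{proof}
Take $m=\lceil\sqrt{\log n}\rceil$ and $\beta=\lceil2\mu N^{1/(8\mu)}\rceil$ in Proposition~\ref{prop:zoom}. Then $\log_\beta N\le8\mu$, so $H=O(\log n/\log\log n)$.

To implement a $(\mu,4\beta^2)$-gate, take one AND gate for each assignment of values to the vertices, and let it check the assignment against the tables. Exactly one assignment passes, so each output bit is an OR of these gates. This circuit has bounded depth and $O((5\beta^2)^\mu)$ gates. Since $\mu\log\mu=o(\log n)$, we have
\[
\beta^{2c+2}\le(5\beta^2)^\mu\le(45\mu^2)^\mu N^{1/4}=O(nN^{1/4}).
\]
The size bound now follows from $H=O(n)$ and $\log N=O(N^{1/4})$.
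\end{proof}

\subsection{Formulas for Lipschitz trees}
We use the following form of the theorem of Karchmer \& Wigderson \cite{KW}. Let Alice hold a string from a set $\mathcal A\subseteq\{0,1\}^\ell$ and Bob a string from a disjoint set $\mathcal B\subseteq\{0,1\}^\ell$, both sets being nonempty. If a deterministic protocol always finds a position where their strings differ using at most $C$ bits, then a formula of depth at most $C$ is $1$ on $\mathcal A$ and $0$ on $\mathcal B$.

In our setting the players have values $y_v$ and $z_v$ at the vertices, which differ at the root. Writing $D_v=|y_v-z_v|$, they look for a vertex where $D$ exceeds its sum over the children. Binary search would cost $O(\log n\log N)$ bits. To do better, the players will mostly test $D_v$ in narrow windows. Such tests can mislead them, but only when a piece with a much larger discrepancy is available.

In the next two lemmas, Alice and Bob hold \emph{arbitrary} families $(y_v)$ and $(z_v)$ in $I_N$. A protocol is \emph{local} if each message depends only on the earlier messages and on one number $y_v$ or $z_v$, where the speaker and $v$ are determined by the earlier messages. The inputs consistent with a transcript then form a Cartesian product, over $v$, of sets of pairs $(y_v,z_v)$. A number is \emph{possible at $v$} if it equals $|y_v-z_v|$ for such a pair. The true $D_v$ is always possible. Moreover, any choice of possible numbers at distinct vertices is realized by a single input with the same transcript.

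\begin{lemma}\label{lem:probe}
Let $v$ be a vertex, $p\in\R$, and $B\ge\delta>0$. There is a local protocol with $O(\log(2B/\delta))$ bits after which any two numbers in $[p-B,p+B]$ that are possible at $v$ differ by at most $\delta$.
\end{lemma}

\begin{proof}
Put $\theta=\delta/2$, $a=\lfloor y_v/\theta\rfloor$, $b=\lfloor z_v/\theta\rfloor$, and $q=a-b$. Then $|\theta q-(y_v-z_v)|<\theta$. If $D_v\in[p-B,p+B]$, then $q$ belongs to
\[
E=\bigl\{j\in\Z:\bigl|\theta|j|-p\bigr|\le B+\theta\bigr\}.
\]
Let $s=\max\{|E|,2\}=O(B/\delta)$. For uniformly random $\alpha\in[0,1]$ and distinct $j,j'\in E$, the distance from $\alpha(j-j')$ to $\Z$ is less than $s^{-2}$ with probability $2s^{-2}$. There are fewer than $s^2/2$ pairs, so we can fix $\alpha$ for which this never happens.

Alice sends $\lfloor2s^2\{\alpha a\}\rfloor$ and Bob sends $\lfloor2s^2\{\alpha b\}\rfloor$, where braces denote fractional parts. For two inputs with the same messages, $\alpha(q-q')$ is at distance less than $s^{-2}$ from $\Z$. If both have $D_v\in[p-B,p+B]$, then $q=q'$, so their values of $D_v$ differ by less than $2\theta$.
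\end{proof}

Given real labels $\lambda$ on $\partial P$, the \emph{excess} of a piece $P$ is
\[
X(P,\lambda)=\lambda(\text{top of }P)-\sum_{u\text{ hole of }P}\lambda(u).
\]
It is additive over partitions into pieces, whenever the labels involved are defined. We write $\bar\lambda$ for the labelling which equals $\lambda$ on $\partial P$ and $D$ at all other vertices.

Put $\kappa=3c(c+2)$ and $A=2+\lceil\log\kappa\rceil$. For simple pieces $R\subseteq P$, fix a partition $\Pi(P,R)$ of $P$ into at most $\kappa$ simple pieces, one of which is $R$. To obtain it, apply Lemma~\ref{lem:cut}(i) with $Z=P\cap\partial R$. No resulting piece meets both $R$ and its complement, so those inside $R$ can be merged.

\begin{definition}
Let $k\ge0$ be an integer. A labelled piece $(P',\lambda')$ is a \emph{$k$-improvement} of $(P,\lambda)$ if for some integer $0\le j\le2^k$
\[
|P'|-1\le2^{-j}(|P|-1)\qquad\text{and}\qquad X(P',\lambda')\ge2^{2^k+1-Aj}X(P,\lambda).
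\]
\end{definition}

\begin{lemma}\label{lem:search}
Let $k\ge0$, and let both players know a simple piece $P$ and labels $\lambda$ on $\partial P$ with $X(P,\lambda)>0$. There is a local protocol with $O(k2^k)$ bits which, on every input, outputs a simple piece $R\subseteq P$ such that some member of $\Pi(P,R)$, labelled by $\bar\lambda$, is a $k$-improvement of $(P,\lambda)$.
\end{lemma}

The players are not required to know which member it is.

\begin{proof}
Write $X=X(P,\lambda)$. For $k=0$, output the singleton given by Lemma~\ref{lem:cut}(ii) with $m=2$. All members of the partition satisfy the size condition with $j=1$. By additivity one of them has excess at least $X/\kappa\ge2^{2-A}X$.

We pass from $k$ to $k+1$. Set
\[
B=\kappa\,2^{2^{k+1}+1}X,\qquad \delta=\frac{2^{-A2^{k+1}}X}{c+1}.
\]
For $v\in P$ let $p_v$ be the sum of $\lambda$ over the holes of $P_v$, which are holes of $P$. Let $W_v=[p_v-B,p_v+B]$. We first show:
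\begin{equation}\label{eq:far}
\text{if some $v\in\partial R\setminus\partial P$ has $D_v\notin W_v$, then $R$ is a correct output.}
\end{equation}
Indeed, $v$ is the top of a member of $\Pi(P,R)$, so $P_v$ is a union of members. Under $\bar\lambda$ their excesses sum to $D_v-p_v$, and those of the other members sum to $X-(D_v-p_v)$. One of these two sums exceeds $B$. Some member therefore has excess greater than $B/\kappa$, and it is a $(k+1)$-improvement with $j=0$.

\emph{The protocol.} Start with $(P^0,\lambda^0)=(P,\lambda)$ and do the following for $i=1,2$. All choices follow a fixed rule.
\begin{enumerate}
\item Run the protocol for $k$ on $(P^{i-1},\lambda^{i-1})$, and let $\Pi^i$ be the partition of $P^{i-1}$ belonging to its output. Call the tops of its members, other than the top of $P^{i-1}$, \emph{new}. No new vertex lies in $\partial P$.
\item Apply Lemma~\ref{lem:probe} to each new vertex $v$, with window $W_v$ and precision $\delta$. If for some new $v$ no number in $W_v$ is possible, stop and output the member of $\Pi^i$ with top $v$. This is correct by \eqref{eq:far}.
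\item Otherwise extend $\lambda^{i-1}$ by labelling each new $v$ with a possible number in $W_v$. Let $(P^i,\lambda^i)$ be a member of $\Pi^i$ which, with these labels, is a $k$-improvement of $(P^{i-1},\lambda^{i-1})$.
\end{enumerate}
If both rounds are completed, output $P^2$.

The member in step (3) exists even if some labels are far from the truth. By locality there is an input with the same transcript for which $D_v$ equals the chosen label at every new $v$. The induction hypothesis for that input provides the member. Its excess is positive, so the next round is well defined.

\emph{Correctness.} By \eqref{eq:far} we may assume $D_v\in W_v$ for all $v\in\partial P^2\setminus\partial P$. Each such $v$ was new in one of the two rounds, so $|\lambda^2(v)-D_v|\le\delta$ by Lemma~\ref{lem:probe}. On $\partial P^2\cap\partial P$ the labels $\lambda^2$ and $\lambda$ agree. Combining the two $k$-improvements gives $j\le2^{k+1}$ with $|P^2|-1\le2^{-j}(|P|-1)$ and
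\[
X(P^2,\bar\lambda)\ge2^{2^{k+1}+2-Aj}X-(c+1)\delta\ge2^{2^{k+1}+1-Aj}X .
\]
Thus $P^2$ itself is a $(k+1)$-improvement.

\emph{Cost.} Lemma~\ref{lem:probe} is used at most $2\kappa$ times outside the recursive calls, and $\log(B/\delta)=O(2^k)$. The worst-case costs hence satisfy $C_0=0$ and $C_{k+1}\le2C_k+O(2^k)$, which gives $C_k=O(k2^k)$.
\end{proof}

\begin{prop}\label{prop:formula}
Let $n,N\ge2$, and consider a tree with at most $n$ vertices and height $\eta$.
\begin{enumerate}
\item[(i)] Every output bit of the table problem over $I_N$ is computed on valid inputs by a formula of depth $O(\log(nN)\log\log(nN))$.
\item[(ii)] Every output bit of a leaf problem over $I_N$ is computed on valid inputs by a formula of depth $O(\eta+\log N)$.
\end{enumerate}
\end{prop}

\begin{proof}
Constant output bits are trivial. Otherwise, let Alice and Bob hold valid inputs for which the bit differs, with tables $f_v,f_v'$ and values $y_v,z_v$. Then $D\ge1$ at the root.

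(i) The players exchange their root values. They apply Lemma~\ref{lem:search} to the whole tree, labelled by the true $D$ at the root, with the least $k$ such that $2^k\ge A\log n+\log N$. Here $\bar\lambda=D$, so every excess is at most $N$. The improvement therefore has $j>\log n$, and so it is a singleton $\{v\}$ with positive excess. The players find such a $v$ by exchanging their values on the boundaries of all members of the partition, which takes $O(\log N)$ bits.

Let $y$ and $z$ be their vectors of values at the children of $v$. Then
\[
|f_v(y)-f_v'(z)|>\|y-z\|_1\ge|f_v'(y)-f_v'(z)|,
\]
so $f_v(y)\ne f_v'(y)$. Exchanging these two entries reveals an input bit on which the players differ.

(ii) The players walk down from the root. At the current vertex $v$ they know a number $\gamma>0$ with $D_v\ge\gamma$, initially $\gamma=1$. If $v$ is not a leaf, put $\theta=\gamma/(3c)$ and $q_u=\lfloor y_u/\theta\rfloor-\lfloor z_u/\theta\rfloor$ for its children $u$. Both players have the same table at $v$, so some child has $D_u\ge3\theta$ and hence $|q_u|\ge2$.

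They exchange the binary digits of $\lfloor y_u/\theta\rfloor$ and $\lfloor z_u/\theta\rfloor$ for all children, lowest digits first. They stop at the first number $a$ of digits for which some $q_u$ is not congruent to $-1$, $0$, or $1$ modulo $2^a$. Then $a\ge2$, and minimality of $a$ gives $|q_u|\ge\max\{2,2^{a-1}-1\}$. Consequently $D_u>\theta(|q_u|-1)\ge2^{a-2}\theta$. The players move to $u$ and replace $\gamma$ by $2^a\gamma/(12c)$, having spent at most $2ca$ bits.

Since $\gamma\le N$ throughout, the numbers $a$ along the walk sum to at most $\log N+\eta\log(12c)$. The walk ends at a leaf where the inputs differ, and the players exchange these inputs.
\end{proof}

\section{Network approximation at small depth}\label{sec:networks}

We now pass from the discrete problems to uniform approximation on a hypercube, record the property of the NOR tree that we need, and prove the main results.

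\subsection{From circuits to networks}
Every circuit can be written with NOR gates alone, at the cost of constant factors in size and depth. On inputs in $[0,1]$ we realize NOR as $\max\{0,1-\sum_ju_j\}$ in a DNN and as $1-\max_ju_j$ in a pooling network. Both functions take values in $[0,1]$, vanish if some argument is $1$, and equal $1$ if all arguments are $0$. The resulting AND is thus $0$ as soon as one argument is $0$, and the resulting OR is $1$ as soon as one argument is $1$, whatever the other arguments in $[0,1]$ are.

\begin{lemma}\label{lem:digitize}
Let $F\in\cF_{c,d}$ and $\varepsilon\in(0,1]$, and put $n=2c^2d^{2c}$ and $N=\lceil4n^4/\varepsilon\rceil$. To each component of $F$ one can assign a leaf problem over $I_N$ with at most $n$ vertices, and of height at most $c\log(2d)$ if $F\in\cS_{c,d}$, such that the following holds.

Suppose each of these problems is solved, on valid binary inputs, by a map $\Gamma$ between unit cubes. Then $F$ is $\varepsilon$-approximated by a network made of $3n+1$ parallel copies of each $\Gamma$ and $O(n^3N)$ further nodes in $O(1)$ layers. These can be taken to be ReLU neurons followed by an affine output layer. Alternatively, they can be taken to be pooling nodes, ReLUs, and affine functions of one variable.
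\end{lemma}

\begin{proof}
\emph{Discretization.} Since the blocks of each $g_i$ are disjoint, a component of $F$ is computed by a tree with input coordinates at its leaves. Replace each maximum or product of several numbers by a chain of binary ones. These are $1$-Lipschitz, in the case of products because all partial products lie in $[-1,1]$. We may take $L_i=1$ in these layers. The tree has at most $(k+1)cd^c\le n$ vertices, and it has height $k$ in the short case.

Divide the values in layer $i$ by $L_1\cdots L_i$. Every vertex function becomes $1$-Lipschitz, and we extend it to the whole space by projecting onto its domain coordinatewise. All values below the root lie in $[-cd^c,cd^c]$. The root value therefore varies by at most $2c^2d^c\le n$, and after subtracting a constant it lies in $[-n,n]$. Truncate all vertex functions to $[-n,n]$ and map this interval increasingly and affinely onto $[0,N]$.

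Let $u_i\in[0,N]$ and $w\in[0,N]$ be the resulting leaf and root values. The $u_i$ are affine in the input coordinates. The component of $F$ is an affine function of $w$ with slope at most $2n^2/N$.

Restricting the vertex functions to integers and rounding them down gives $1$-Lipschitz tables. This is our leaf problem. Each vertex adds an error of at most $1$. So if the leaves receive $\xi_i\in I_N$ with $|\xi_i-u_i|\le1$, the root value is within $n$ of $w$.

\emph{Shifted grids.} Put $J=3n+1$ and compute $b_{i,q}=\clip(Ju_i-q)$ for the integers $-1\le q\le JN$. For $\sigma\in\{0,\dots,J-1\}$ let $E_\sigma=\{\sigma,\sigma+J,\dots,\sigma+(N-1)J\}$ and
\[
\chi_\sigma=\bigwedge_i\ \bigwedge_{q\in E_\sigma}\bigl(b_{i,q+1}\vee\neg b_{i,q-1}\bigr).
\]
Call $\sigma$ \emph{good} if $b_{i,q}\in\{0,1\}$ for all $i$ and all $q\in E_\sigma$. In that case $(b_{i,q})_{q\in E_\sigma}$ is the unary code of an integer $\xi_i$ with $|\xi_i-u_i|\le1$.

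If $\sigma$ is not good, then $q<Ju_i<q+1$ for some $i$ and some $q\in E_\sigma$, and so $\chi_\sigma=0$. On the other hand, $\chi_\sigma=1$ if $Ju_i\notin(q-1,q+2)$ for all $i$ and all $q\in E_\sigma$. Each leaf violates this for at most three shifts, so at least one $\chi_\sigma$ equals $1$.

For each $\sigma$, apply the unary-to-binary circuits, then a copy of $\Gamma$, and then the binary-to-unary circuit. Call the results $o_{\sigma,1},\dots,o_{\sigma,N}\in[0,1]$, and put
\[
o_j=\bigvee_\sigma(\chi_\sigma\wedge o_{\sigma,j}).
\]
Shifts that are not good contribute $0$, and some good shift has $\chi_\sigma=1$. Hence $o_j=1$ for $j\le w-n$ and $o_j=0$ for $j>w+n$. Both $\sum_jo_j$ and $\max_jjo_j$ are therefore within $n+1$ of $w$. We use the first in a DNN and the second in a pooling network. There are at most $n$ components, so the total error is at most $n(n+1)\cdot2n^2/N\le\varepsilon$. Each component uses $O(nJN)$ nodes outside the copies of $\Gamma$.
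\end{proof}

The ReLU networks obtained in this way may have connections that skip layers. Their inputs are used only in the first layer, and the output of every neuron is nonnegative and can be copied forward by a ReLU. A network of this kind with $s\ge n$ neurons and depth $\Delta$ is thus a DNN $\Phi$ with
\begin{equation}\label{eq:dense}
\cL(\Phi)=O(\Delta),\qquad\cP(\Phi)=O(\Delta s^2).
\end{equation}

\subsection{Formulas inside the NOR tree}
The following fact is standard.

\begin{lemma}\label{lem:nor}
If $h\ge2j$, every formula of depth at most $j$ is equivalent to $G_h$ with literals substituted for its variables.
\end{lemma}

\begin{proof}
Pad the formula to a complete tree of depth $j$ using $a=a\wedge a$. The identities
\[
a\wedge b=\NOR(\NOR(a,a),\NOR(b,b)),\qquad a\vee b=\NOR(\NOR(a,b),\NOR(a,b))
\]
settle the case $h=2j$. Replacing every literal $a$ by $\NOR(\neg a,\neg a)$ increases $h$ by one.
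\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In Lemma~\ref{lem:digitize}, let each $\Gamma$ be the circuit of Corollary~\ref{cor:circuit}, with its NOR gates realized in either of the two ways above. The resulting network has depth $O(\log n/\log\log n)$ and $O(n^6N^{(c+3)/2})$ nodes. Since $n=2c^2d^{2c}$ and $N=O(n^4/\varepsilon)$, this gives the claim for pooling networks. The claim for DNNs follows from \eqref{eq:dense}.
\end{proof}

For the lower bound we use H{\aa}stad's switching lemma in the form of \cite[Lemma~1]{Beame}. Consider an ordered list of conjunctions, each with at most $w$ literals. Its \emph{canonical decision tree} takes the first conjunction not yet falsified and queries all its unset variables. It stops if that conjunction is satisfied or if none is left, and repeats otherwise. In particular, it determines the first satisfied conjunction. Now apply a uniformly random restriction which leaves exactly a fraction $p\le\frac17$ of the variables free. The lemma states that the canonical decision tree of the restricted list has height at least $q$ with probability at most $(7pw)^q$.

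\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $j=\lfloor h/4\rfloor$ and $q=\lceil\log(2s)\rceil$, and suppose that $2^j\ge(14rq)^{\Delta+1}$. The parity of $2^j$ bits has a formula of depth $2j$. By Lemma~\ref{lem:nor} we may feed literals into the network so that it approximates this parity with error less than $\frac12$.

We claim that for every $i\le\Delta$ some restriction leaves $\lfloor2^j/(14rq)^i\rfloor$ variables free and makes every node of depth at most $i$ computable by a decision tree of height at most $q$ with real labels at its leaves. For $i=0$ this is clear.

Assume the claim for $i-1$ and consider a node of depth $i$. An ordinary node has a decision tree of height at most $rq$, and we list its paths as conjunctions. For a pooling node we list all paths of the trees of all its predecessors, in decreasing order of their labels. In both cases the conjunctions have at most $rq$ literals, and the first satisfied one determines the value of the node.

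Apply a further random restriction which leaves the claimed number of variables free. Then $p\le1/(14rq)$, so for each node the canonical tree has height at least $q$ with probability at most $2^{-q}\le1/(2s)$. Some restriction therefore works for all nodes of depth $i$. Nodes of smaller depth keep their trees, and the claim follows.

For $i=\Delta$, more than $q$ variables remain free while the output has a decision tree of height at most $q$. The network then takes the same value on two inputs of different parity, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Here constants may also depend on $b$. Let $n$ and $N$ be as in Lemma~\ref{lem:digitize}. Then $t\ge2$ and $\log(nN)=O(t)$.

Follow the assumed DNN for $G_t$ by $u\mapsto\clip(3u-1)$. The result takes values in $[0,1]$ and equals $G_t$ on Boolean inputs. By Lemma~\ref{lem:nor} it can evaluate any formula of depth at most $\lfloor t/2\rfloor$. A formula of depth $O(t)$ splits into $O(1)$ layers of $2^{O(t)}$ such formulas. It is therefore computed by a $[0,1]$-valued ReLU network of depth $O(\tau(t))$ and size $2^{O(t)}$.

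If $F\in\cS_{c,d}$, Proposition~\ref{prop:formula}(ii) gives formulas of depth $O(t)$ for the leaf problems. Lemma~\ref{lem:digitize} and \eqref{eq:dense} then prove the claim without the factor $\log t$.

For general $F$, apply Proposition~\ref{prop:zoom} with $m=2^{\lceil t/\log t\rceil}$ and $\beta=2\mu$. The circuit has size $2^{O(t)}$ and depth $O(H)=O(\log t)$. Since $\log(4\mu\beta^2)=O(t/\log t)$, Proposition~\ref{prop:formula}(i) gives formulas of depth $O(t)$ for the output bits of its $(\mu,4\beta^2)$-gates. Replace these formulas by ReLU networks as above, and realize the Boolean gates by ReLU neurons. This yields maps $\Gamma$ of depth $O(\tau(t)\log t)$ and size $2^{O(t)}$. Lemma~\ref{lem:digitize} and \eqref{eq:dense} again give the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Maass \cite{Maass} proved that a family of Boolean functions lies in $\TC$ if it is computed by networks of bounded depth and polynomial size with piecewise linear activations, arbitrary real weights, and a threshold at the output. Suppose the NOR trees had $\frac13$-approximations of bounded depth and polynomial size. By Lemma~\ref{lem:nor}, every family in $\NC$ would then have such networks, and so $\NC\subseteq\TC$. This proves (i).

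If $\TC=\NC$, the Boolean functions $G_h$ have threshold circuits of bounded depth and size $2^{O(h)}$. A threshold gate with integer weights agrees on Boolean inputs with $\clip$ of an affine function. Theorem~\ref{thm:transfer} therefore applies with a constant $\tau$, which proves (ii).
\end{proof}

\end{document}
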